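# A relaxed spectral projection method without line search for convex feasibility and semismooth constrained equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected iteration whose step size is the short Barzilai-Borwein quotient times a fixed relaxation factor γ. It uses no line search, function value, Lipschitz constant, or bound on the step or its growth. For every γ < (√17 − 1)/4 ≈ 0.78, we prove that it converges from any starting point on the least-squares formulation of every consistent convex feasibility or split feasibility problem. The rate is linear under an error bound. The same factors give local *R*-linear convergence for every convex constrained equation whose mapping is semismooth at the solution and has symmetric positive definite generalized Jacobians there, however much these Jacobians differ. Nonsymmetric positive definite Jacobians are covered by a smaller factor that depends only on their asymmetry. Relaxation cannot be omitted: with γ = 1 the method diverges on a system of linear inequalities in five variables, from an open set of starting points accumulating at the solution. With the long quotient, divergence is possible for every γ in (0, 1).

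**Keywords:** constrained equations; Barzilai-Borwein method; convex feasibility; semismooth mapping; linear convergence

## 1 Introduction

Let $C\subseteq R^n$ be nonempty, closed and convex, and let $F$ be a continuous mapping into $R^n$. This paper concerns the constrained equations CES$(F,C)$,

$$F(x^*)=0,\qquad x^*\in C. \tag{1}$$

A basic nonsmooth example is the split feasibility problem [1, 2], which asks for $x\in C$ with $Ax\in Q$, where $Q$ is closed and convex. When consistent, it is equivalent to (1) with

$$F=\nabla f,\qquad f(x)=\tfrac12\operatorname{dist}^2(Ax,Q). \tag{2}$$

Linear and conic inequalities and intersections of finitely many convex sets are special cases.

For large problems it is attractive to move along $-F(x_k)$ with one of the spectral step sizes of Barzilai and Borwein (BB) [3],

$$\theta_k=\frac{\langle s_{k-1},y_{k-1}\rangle}{\|y_{k-1}\|^2}\quad\text{(short)},\qquad \vartheta_k=\frac{\|s_{k-1}\|^2}{\langle s_{k-1},y_{k-1}\rangle}\quad\text{(long)}, \tag{3}$$

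where $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=F(x_k)-F(x_{k-1})$. On unconstrained strongly convex quadratics, Raydan [4] proved convergence and Dai and Liao [5] proved an $R$-linear rate. Li and Sun [6] and Yang and Yuan [7] sharpened the rate, and a Lyapunov function built from spectral projectors is given in [8]. Unsymmetric linear systems in two variables are treated in [9]. The local theorems for nonquadratic functions [7, 10] compare the iteration with that for one fixed quadratic model. No such model is available when the Hessian jumps at the solution, as it typically does in (2).

In general the BB method can cycle, both on strongly convex functions [11] and on bound constrained quadratic programs [12]. It is therefore combined with a line search [13], a bound on the displacement [11], or rules limiting the growth of the step size [14-16]. For (1), Yu *et al.* [17] added a line search and a hyperplane projection. Liu and Duan [18] used regularized forms of both quotients in that framework, introduced a relaxation factor, and proved linear convergence under an error bound. Their aim was to carry the Dai-Liao theorem over to nonsmooth constrained equations. However, their analysis uses only upper and lower bounds on the quotient, and convergence is enforced by the other two devices. Does the spectral step itself converge on nonsmooth constrained equations?

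We show that the answer depends on the relaxation factor and on the choice of quotient. Put $\bar\gamma=(\sqrt{17}-1)/4$, and consider the projected iteration with step size $\gamma\theta_k$.

- If $\gamma<\bar\gamma$, it converges globally on every consistent problem (2). More generally, it suffices that $\sqrt f$ is convex and vanishes at a point of $C$, and that $\nabla f$ is locally Lipschitz (Theorem 2.2). An error bound gives a linear rate (Theorem 3.1).
- It converges locally and $R$-linearly at a semismooth zero with positive definite generalized Jacobians, for γ below a bound depending only on their asymmetry. In the symmetric case the bound is again $\bar\gamma$ (Theorem 3.2).
- Both conclusions fail for $\gamma=1$, and for the long quotient with any $\gamma\in(0,1)$ (Theorems 4.1 and 4.2).

Thus the single choice $\gamma=3/4$ works on these gradient problems for every dimension, condition number and size of the Hessian jumps. To our knowledge, no convergence theorem for a fixed multiple of a BB step was available on these classes. Problem (2) can also be solved with constant steps or with steps of Polyak type [1, 19]. We do not claim a better worst-case order than those methods.

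Section 2 contains the method and its global convergence. Section 3 gives the rates and the local theory, Section 4 the counterexamples, and Section 5 some concluding remarks.

## 2 Algorithm and convergence analysis

Let $C^*$ be the solution set of (1). Write $t_+=\max\{t,0\}$ and

$$[x,y]=\langle F(x)-F(y),x-y\rangle .$$

We use the following assumptions.

(A1) $C^*$ is nonempty.

(A2) For each bounded set $B\subseteq C$ there is $L>0$ with $\|F(x)-F(y)\|^2\le L[x,y]$ for all $x,y\in B$.

(A3) There is $a\ge1$ such that, for all $x,y\in C$ and $x^*\in C^*$,

$$\langle F(x),y-x\rangle_+^2\le a\,[x,y]\big([x,y]+[x,x^*]\big).$$

Condition (A3) is related to the angle-boundedness of Brezis and Browder [20]. It restricts only the directions in which $\langle F(x),y-x\rangle>0$, and this is what allows the Jacobian to jump by arbitrary amounts.

The projection $P_C$ satisfies

$$\langle z-P_C(z),\,x-P_C(z)\rangle\le0,\qquad z\in R^n,\ x\in C. \tag{4}$$

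**Algorithm 2.1**

Step 0. Choose $x_0\in C$, $\alpha_0>0$ and $\gamma>0$. Set $k:=0$.

Step 1. Compute $x_{k+1}=P_C[x_k-\alpha_kF(x_k)]$. If $x_{k+1}=x_k$, stop.

Step 2. Compute $\theta_{k+1}$ by (3) and put $\alpha_{k+1}=\gamma\theta_{k+1}$. Set $k:=k+1$ and go to Step 1.

**Remark 2.1** An iteration costs one evaluation of $F$ and one projection. The factor γ multiplies the spectral step, whereas in [18] it multiplies the hyperplane step. Relaxed Cauchy steps were studied by Raydan and Svaiter [21].

For a fixed $x^*\in C^*$, put $D_k=[x_k,x^*]$. For $k\ge1$, put

$$W_k=-\alpha_{k-1}\langle F(x_{k-1}),s_{k-1}\rangle,\qquad V_k=\|x_k-x^*\|^2+2\gamma W_k .$$

By (4),

$$W_k\ge\|s_{k-1}\|^2. \tag{5}$$

**Lemma 2.1** *Under* (A1)-(A3), *if Algorithm 2.1 stops at $x_k$, then $x_k\in C^*$. Otherwise $\theta_{k+1}$ is well defined and positive.*

*Proof* If $x_{k+1}=x_k$, then (4) gives $D_k\le0$, so $F(x_k)=0$ by (A2). Otherwise $\langle F(x_k),s_k\rangle<0$ by (5). If $y_k=0$, then $\langle F(x_{k+1}),x_k-x_{k+1}\rangle>0$ and $[x_{k+1},x_k]=0$, which contradicts (A3). Hence $y_k\ne0$, and (A2) gives $\langle s_k,y_k\rangle>0$. □

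From now on we consider infinite runs. The main estimate concerns the vectors

$$g_0=F(x_0),\qquad g_k=y_{k-1}-s_{k-1}/\alpha_{k-1}\quad(k\ge1).$$

Each $g_k$ is the sum of $F(x_k)$ and a normal vector to $C$ at $x_k$. The use of this vector, and of a potential containing the last step, follows Malitsky and Mishchenko [14]. Their analysis needs a bound on $\alpha_k/\alpha_{k-1}$, which the next lemma avoids.

**Lemma 2.2** *Under* (A1)-(A3), *for all $k\ge1$,*

$$\alpha_k^2\|g_k\|^2\le a\gamma\,(\gamma W_k+\alpha_kD_k).$$

*Proof* Write $s=s_{k-1}$, $y=y_{k-1}$, and drop the index $k$ from $\theta_k,W_k,D_k$. Set

$$h=\langle s,y\rangle,\qquad p=\theta h=\theta^2\|y\|^2,\qquad q=\theta/\alpha_{k-1},\qquad \omega=-\langle F(x_k),s\rangle .$$

The Cauchy-Schwarz inequality and (5) give $0<p\le\|s\|^2\le W$. Also $\omega=W/\alpha_{k-1}-h$, so $\omega>-h$ and $\theta\omega=qW-p$.

If $\omega\ge0$, then (A3) at $(x_k,x_{k-1})$ gives $\omega^2\le ah(h+D)$. If $\omega<0$, the same inequality holds because $\omega^2<h^2$. In both cases

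$$(qW-p)^2\le ap\,(p+\theta D).$$

Consequently,

$$
\begin{aligned}
\theta^2\|g_k\|^2&=p-2pq+q^2\|s\|^2\\
&\le p-\frac{p^2}{W}+\frac{(qW-p)^2}{W}\\
&\le p+(a-1)\frac{p^2}{W}+a\theta D\,\frac pW\ \le\ a(W+\theta D).
\end{aligned}
$$

Multiplying by $\gamma^2$ proves the lemma. □

**Lemma 2.3** *Suppose that* (A1)-(A3) *hold, and let $\rho=a\gamma(1+2\gamma)/2$. Then*

$$V_1\le\|x_0-x^*\|^2+(1+2\gamma)\alpha_0^2\|F(x_0)\|^2, \tag{6}$$

$$V_{k+1}\le V_k-2(1-\rho)(\alpha_kD_k+\gamma W_k),\qquad k\ge1. \tag{7}$$

*Proof* For $k\ge1$ we have $\alpha_{k-1}(g_k-F(x_k))=x_{k-1}-\alpha_{k-1}F(x_{k-1})-x_k$. Hence (4) gives $\langle g_k-F(x_k),s_k\rangle\le0$, which is trivially true for $k=0$ as well. With (5), we obtain

$$\|s_k\|^2\le W_{k+1}\le\alpha_k\|g_k\|\,\|s_k\|.$$

It follows that both $W_{k+1}$ and $2W_{k+1}-\|s_k\|^2$ are at most $\alpha_k^2\|g_k\|^2$.

By (4) again, $\langle s_k+\alpha_kF(x_k),x_{k+1}-x^*\rangle\le0$. Therefore

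$$
\begin{aligned}
\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2+2\langle s_k,x_{k+1}-x^*\rangle-\|s_k\|^2\\
&\le\|x_k-x^*\|^2-2\alpha_kD_k+2W_{k+1}-\|s_k\|^2 .
\end{aligned}
$$

Adding $2\gamma W_{k+1}$ gives

$$V_{k+1}\le\|x_k-x^*\|^2-2\alpha_kD_k+(1+2\gamma)\alpha_k^2\|g_k\|^2 .$$

For $k=0$ this implies (6). For $k\ge1$, Lemma 2.2 bounds the last term by $2\rho(\gamma W_k+\alpha_kD_k)$, which proves (7). □

**Theorem 2.1** *Suppose that* (A1)-(A3) *hold and that*

$$a\gamma(1+2\gamma)<2. \tag{8}$$

*Then, for all $x_0\in C$ and $\alpha_0>0$, the iterates of Algorithm 2.1 converge to a solution of* CES$(F,C)$. *Moreover,*

$$\sum_{k\ge1}D_k\le\frac{LV_1}{2\gamma(1-\rho)}, \tag{9}$$

*where $L$ is the constant in* (A2) *for a bounded set containing $x^*$ and the iterates.*

*Proof* Since $\rho<1$, the sequence $\{V_k\}$ is nonincreasing, so $\{x_k\}$ is bounded. By (A2), $\alpha_k\ge\gamma/L$ for $k\ge1$. Summing (7) gives (9) and $W_k\to0$. As $\|F(x_k)\|^2\le LD_k\to0$, the iterates have an accumulation point $\bar x\in C^*$. With $x^*=\bar x$, the nonincreasing sequence $\{V_k\}$ has a subsequence tending to zero. Thus $x_k\to\bar x$. □

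We now show that feasibility problems satisfy (A3) with $a=1$.

**Theorem 2.2** *Let $f:R^n\to[0,\infty)$ have a locally Lipschitz gradient $F$. Suppose that $\sqrt f$ is convex and vanishes at some point of $C$. If $0<\gamma<\bar\gamma$, then, for all $x_0\in C$ and $\alpha_0>0$, Algorithm 2.1 converges to a zero of $f$ in $C$. With $\rho=\gamma(1+2\gamma)/2$ and $L$ as in Theorem 2.1,*

$$\min_{1\le k\le N}f(x_k)\le\frac{LV_1}{4\gamma(1-\rho)N}.$$

*Proof* Put $u=\sqrt{2f}$. The function $f=u^2/2$ is convex, so the zeros of $F$ are the zeros of $f$, and (A1) holds. Condition (A2) is the standard cocoercivity of a locally Lipschitz convex gradient on bounded sets.

Where $u>0$, it is differentiable and $F=u\nabla u$. Convexity and $u(x^*)=0$ give

$$[x,x^*]\ge u(x)^2=2f(x), \tag{10}$$

and this also holds where $u=0$.

Suppose that $\langle F(x),y-x\rangle>0$. Then $u(x)>0$ and $\lambda=\langle\nabla u(x),y-x\rangle>0$. By convexity, $u(y)\ge u(x)+\lambda$ and $\langle\nabla u(y),y-x\rangle\ge\lambda$. Hence

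$$[x,y]\ge(u(x)+\lambda)\lambda-u(x)\lambda=\lambda^2,$$

and so

$$\langle F(x),y-x\rangle^2=u(x)^2\lambda^2\le[x,x^*]\,[x,y].$$

Thus (A3) holds with $a=1$, and (8) reads $\gamma<\bar\gamma$. The assertions follow from Theorem 2.1 and (10). □

**Remark 2.2** Theorem 2.2 applies to every consistent problem (2), with $L=\|A\|^2$. It also applies to $f=\frac12\sum_i(c_i)_+^2$, where the $c_i$ are convex with locally Lipschitz gradients and the system $c_i(x)\le0$ has a solution in $C$. Indeed, the Euclidean norm of a vector of nonnegative convex functions is convex.

## 3 Convergence rate

Let $\bar x$ be the limit in Theorem 2.1. We enlarge the bounded set defining $L$ so that it contains a nearest solution to each iterate.

**Assumption 3.1** There are $\mu>0$ and $\delta\in(0,\infty]$ such that $[x,v]\ge\mu\|x-v\|^2$ whenever $x\in C$, $\|x-\bar x\|\le\delta$, and $v$ is a point of $C^*$ nearest to $x$.

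By (A2), this follows from the local error bound $c\operatorname{dist}(x,C^*)\le\|F(x)\|$ used in [18].

**Theorem 3.1** *Let the conditions of Theorem 2.1 and Assumption 3.1 hold. Put*

$$U_k=\operatorname{dist}^2(x_k,C^*)+2\gamma W_k,\qquad \tau=1-(1-\rho)\min\{1,2\gamma\mu/L\}.$$

*Then $U_{k+1}\le\tau U_k$ for every $k\ge1$ with $\|x_k-\bar x\|\le\delta$, and $\|x_k-\bar x\|^2\le4U_k$ for every $k\ge1$. In particular, $\{x_k\}$ converges $R$-linearly.*

*Proof* Fix $k$, and take for $x^*$ a solution $v$ nearest to $x_k$. Then $V_k=U_k$ and $V_{k+1}\ge U_{k+1}$. If $\|x_k-\bar x\|\le\delta$, then $\alpha_kD_k\ge(\gamma\mu/L)\|x_k-v\|^2$, and (7) gives the first assertion. Also $\|x_j-v\|^2\le V_j\le U_k$ for all $j\ge k$. Hence both $x_k$ and $\bar x$ lie within $\sqrt{U_k}$ of $v$. □

**Corollary 3.1** *Let problem* (2) *be consistent, with $A\neq0$ and with $C$ and $Q$ polyhedral. Choose $\mu\in(0,\|A\|^2]$ such that $2f(x)\ge\mu\operatorname{dist}^2(x,C^*)$ on $C$. For $\gamma=3/4$ and all $k\ge1$,*

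$$\|x_k-\bar x\|^2\le4U_1\Big(1-\frac{\mu}{16\|A\|^2}\Big)^{k-1}.$$

*Proof* Such a $\mu$ exists by Hoffman's error bound [22]. By (10), Assumption 3.1 holds with $\delta=\infty$. Apply Theorem 3.1 with $\rho=15/16$ and $L=\|A\|^2$. □

We turn to general nonsmooth equations, without assuming (A2) or (A3). Let $\partial F$ denote Clarke's generalized Jacobian.

**Assumption 3.2** $F$ is Lipschitz continuous on a neighborhood of $x^*$ in $R^n$, and

$$\sup_{J\in\partial F(x)}\|F(x)-F(x^*)-J(x-x^*)\|=o(\|x-x^*\|)\quad\text{as }x\to x^*. \tag{11}$$

Every $J\in\partial F(x^*)$ has a positive definite symmetric part $S_J$.

Condition (11) holds for semismooth mappings, and in particular for piecewise $C^1$ mappings [23, Section 7.4]. We measure asymmetry by

$$\sigma=\max_{J\in\partial F(x^*)}\big\|S_J^{-1/2}JS_J^{-1/2}\big\|\ \ge1 .$$

Each Jacobian is compared only with its own symmetric part. In particular, $\sigma=1$ whenever $F$ is a gradient. The next lemma turns this pointwise information into (A3).

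**Lemma 3.1** *Let $\omega$ and $R$ be positive Lipschitz functions on $[0,1]$, and let $b\ge1$. Suppose that, almost everywhere,*

$$\omega'\ge0,\qquad R'\le\sqrt{\omega'},\qquad \omega\le bR\sqrt{\omega'}.$$

*Then, with $h=\omega(1)-\omega(0)$,*

$$\omega(0)\le bR(0)\sqrt h+(b-1)h .$$

*Proof* Put $\lambda=\sqrt h$ and $z(t)=\int_0^t\sqrt{\omega'}$. The Cauchy-Schwarz inequality gives $z(t)^2\le t(\omega(t)-\omega(0))$, so $z(1)\le\lambda$. Since $R\le R(0)+z$, we have almost everywhere

$$z'(t)\ge\Phi(t):=\frac{\omega(0)+z(t)^2/t}{b\,(R(0)+z(t))}.$$

Suppose that $\omega(0)>bR(0)\lambda+(b-1)\lambda^2$. Then $\Phi>\lambda$ near $0$, so $z(t)>\lambda t$ for small $t>0$. There is therefore a first $t_1\in(0,1]$ with $z(t_1)=\lambda t_1$. At this point

$$\Phi(t_1)=\frac{\omega(0)+\lambda^2t_1}{b\,(R(0)+\lambda t_1)}>\lambda .$$

By continuity of $\Phi$, the function $z(t)-\lambda t$ is strictly increasing just before $t_1$. It is then negative there, a contradiction. □

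**Lemma 3.2** *Let $F(x^*)=0$, let Assumption 3.2 hold, and let $a>\sigma(2\sigma-1)$. On some ball $B$ centered at $x^*$, the mapping $F$ is strongly monotone and satisfies the inequalities in* (A2) *and* (A3).

*Proof* The mapping $\partial F$ is upper semicontinuous with compact values. So there is $\mu>0$ such that, for each $\varepsilon\in(0,1)$, some ball $B$ has the following property: for $x\in B$ and $J\in\partial F(x)$,

$$S_J\succeq\mu I,\qquad \|S_J^{-1/2}JS_J^{-1/2}\|\le\sigma+\varepsilon,\qquad \|F(x)-J(x-x^*)\|\le\varepsilon\mu\|x-x^*\|.$$

Let $x,y\in B$, $v=y-x$ and $x(t)=x+tv$. For almost every $t$, the derivative of $F(x(t))$ equals $Jv$ for some $J\in\partial F(x(t))$ [24, Section 2.6]. Thus $[x,y]\ge\mu\|v\|^2$. Together with Lipschitz continuity, this gives (A2).

For (A3), put $\omega(t)=\langle F(x(t)),v\rangle$ and $D(t)=[x(t),x^*]$. We may assume $\omega(0)>0$. As $\omega$ is increasing, the segment avoids $x^*$, and $D>0$ on $[0,1]$.

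At a point of differentiability write $e=x(t)-x^*$, $F(x(t))=Je+r$ and $|w|=\langle Jw,w\rangle^{1/2}$. Then $|\langle r,w\rangle|\le\varepsilon|e||w|$ for all $w$. Hence

$$\omega'=|v|^2,\qquad D\ge(1-\varepsilon)|e|^2,\qquad \omega\le(\sigma+2\varepsilon)|e||v|,$$

$$D'=2\langle S_Je,v\rangle+\langle r,v\rangle\le(2+\varepsilon)|e||v|.$$

So Lemma 3.1 applies with

$$R=\frac{\sqrt{(1-\varepsilon)D}}{1+\varepsilon/2}\le\sqrt D,\qquad b=\frac{(\sigma+2\varepsilon)(1+\varepsilon/2)}{1-\varepsilon},\qquad h=[x,y].$$

Using the Cauchy-Schwarz inequality, we get

$$\omega(0)^2\le h\big(b\sqrt{D(0)}+(b-1)\sqrt h\big)^2\le b(2b-1)\,h\,(D(0)+h).$$

For small $\varepsilon$ we have $b(2b-1)\le a$, which proves (A3) on $B$. □

**Theorem 3.2** *Let Assumption 3.2 hold at $x^*\in C^*$, and suppose that*

$$\sigma(2\sigma-1)\,\gamma(1+2\gamma)<2. \tag{12}$$

*For every $\bar\alpha>0$ there are $\delta,M>0$ and $\tau\in(0,1)$ such that, if $x_0\in C$, $\|x_0-x^*\|\le\delta$ and $0<\alpha_0\le\bar\alpha$, then Algorithm 2.1 is well defined and*

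$$\|x_k-x^*\|^2\le M\tau^k\|x_0-x^*\|^2 .$$

*If the matrices in $\partial F(x^*)$ are symmetric, then* (12) *is the condition $\gamma<\bar\gamma$.*

*Proof* Choose $a>\sigma(2\sigma-1)$ satisfying (8). Let $B$ be the ball from Lemma 3.2, with radius $r$ and constants $\mu,L$. By (6), $V_1$ is at most a constant times $\|x_0-x^*\|^2$. Thus $x_0\in B$ and $V_1\le r^2$ when $\delta$ is small.

The positivity of $\theta_k$ and the proof of (7) use the assumptions only at $x_{k-1}$, $x_k$ and $x^*$. By induction, $V_k\le r^2$ and $x_k\in B$ for all $k\ge1$. Since $\alpha_kD_k\ge(\gamma\mu/L)\|x_k-x^*\|^2$, inequality (7) gives $V_{k+1}\le\tau V_k$, with $\tau$ as in Theorem 3.1. □

For polyhedral $C$, the requirement $F(x^*)=0$ can be removed. This covers bound constrained minimization without strict complementarity.

**Corollary 3.2** *Let $C$ be polyhedral, and let $x^*\in C$ satisfy $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in C$. Suppose that Assumption 3.2 and* (12) *hold. For each $\alpha_0>0$, Algorithm 2.1 converges $R$-linearly to $x^*$ from all $x_0\in C$ sufficiently near $x^*$.*

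*Proof* Let $T$ be the tangent cone of $C$ at $x^*$, and let $K=T\cap F(x^*)^\perp$. By the local formula for polyhedral projections [23, Theorem 4.1.1], there is $\delta_0>0$ with $P_T(d-F(x^*))=P_K(d)$ for $\|d\|\le\delta_0$. Projections onto cones are positively homogeneous, and $C$ agrees with $x^*+T$ near $x^*$. Hence

$$P_C[x-\alpha F(x)]=P_{x^*+K}\big[x-\alpha(F(x)-F(x^*))\big] \tag{13}$$

for $x$ near $x^*$, uniformly for $\alpha$ in a compact subset of $(0,\infty)$.

In particular, $x_1\in x^*+K$ and $\|x_1-x^*\|=O(\|x_0-x^*\|)$. Near $x^*$ the short quotients lie in $[1/L,1/\mu]$, and subtracting $F(x^*)$ from $F$ does not change them. Apply Theorem 3.2 to CES$(F-F(x^*),x^*+K)$, starting from $(x_1,\alpha_1)$. That run stays near $x^*$, so by (13) it coincides with the original one. □

## 4 Counterexamples

We give three problems that show the role of the hypotheses. In all of them $C=R^n$, $F$ is the Lipschitz gradient of a strongly convex function, and $x^*=0$.

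In the first two, $f$ has the form $\frac12\sum_i\langle a_i,x\rangle_+^2$, because every positive definite quadratic form can be written in this way. These are instances of (2), and they satisfy Assumption 3.2 with $\sigma=1$. By homogeneity, multiplying $x_0$ by a positive number multiplies all iterates by that number and leaves the step sizes unchanged.

**Problem 1** The five vectors

$$(3,2,-1,10),\quad(-1,-2,-1,-10),\quad(-1,3,5,5),\quad(2,-2,-5,-5),\quad(-3,-1,2,0)$$

span $R^4$ and sum to zero. Their Gram matrix, indexed from 0 to 4, is

$$G=\begin{pmatrix}114&-106&48&-43&-13\\-106&106&-60&57&3\\48&-60&60&-58&10\\-43&57&-58&58&-14\\-13&3&10&-14&14\end{pmatrix}.$$

It is positive semidefinite, with kernel spanned by $\mathbf 1=(1,\dots,1)^\top$. Let $E$ be the symmetric matrix with zero diagonal whose nonzero entries above the diagonal are

$$E_{02}=-52.5,\quad E_{04}=-61.5,\quad E_{13}=43.5,\quad E_{14}=16.5,\quad E_{24}=58.5 .$$

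Since $\mathbf 1^\top E\mathbf 1=9>0$, the matrix $G+\varepsilon E$ is positive definite for small $\varepsilon>0$. It is then the Gram matrix of vectors $d_0,\dots,d_4\in R^5$, which satisfy

$$\|d_0\|^2=114,\qquad\langle d_{k-1},d_k\rangle=-\|d_k\|^2\quad(1\le k\le4). \tag{14}$$

Put $z_0=\varepsilon^{-1}\sum_id_i$ and $z_{j+1}=z_j+d_j$, so that $z_5=(1+\varepsilon)z_0$. Table 1 lists $\langle d_k,z_j\rangle$ for $j\le k$. Its first column is exact, and the other entries have errors $O(\varepsilon)$.

**Table 1 The products $\langle d_k,z_j\rangle$**

| | $z_0$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ |
|---|---|---|---|---|---|
| $d_0$ | −114 | | | | |
| $d_1$ | 60 | −46 | | | |
| $d_2$ | 6 | 54 | −6 | | |
| $d_3$ | 43.5 | 0.5 | 57.5 | −0.5 | |
| $d_4$ | 13.5 | 0.5 | 3.5 | 13.5 | −0.5 |

Fix $\varepsilon$ small enough that these signs are correct. For $t>0$, let $F=\nabla f$ with

$$f(x)=\frac{\|x\|^2}{2t}+\frac12\sum_{k=0}^4t^k\langle-d_k,x\rangle_+^2 .$$

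**Theorem 4.1** *For sufficiently large $t$, Algorithm 2.1 with $\gamma=1$ generates an unbounded sequence on Problem 1 for all $x_0$ in a nonempty open cone and all $\alpha_0$ in a nonempty open interval. The same holds for every γ sufficiently close to 1.*

*Proof* For small $r\in(0,1/2)$, consider the compact set of initial data

$$\mathcal K=\{(x_0,\alpha_0)=(z_0+v,\ m/114):\ \langle d_0,v\rangle=0,\ \|v\|\le r,\ |m-1|\le r\}.$$

We claim that, as $t\to\infty$, uniformly on $\mathcal K$,

$$x_k\to x_0+m(z_k-z_0),\qquad 0\le k\le5. \tag{15}$$

Choose $r$ so small that the right side has the signs in column $z_k$ of Table 1 for $k\le4$, and the signs in column $z_0$ for $k=5$.

Since $F(x_0)=-114d_0+O(1/t)$, the claim holds for $k\le1$. Suppose that it holds up to some $k\in\{1,\dots,4\}$. By Table 1,

$$t^{-k}F(x_k)=\langle d_k,x_k\rangle d_k+O(1/t),\qquad t^{-k}F(x_{k-1})=O(1/t),$$

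and $\langle d_k,x_k\rangle$ is bounded away from zero. Hence (14) gives

$$s_k=-\frac{\langle s_{k-1},y_{k-1}\rangle}{\|y_{k-1}\|^2}F(x_k)\ \to\ -\frac{\langle md_{k-1},d_k\rangle}{\|d_k\|^2}d_k=md_k .$$

This proves (15), and in particular $x_5\to(1+m\varepsilon)z_0+v$.

Near this limit, $F$ is linear with matrix $d_0d_0^\top+I/t$. Thus $F(x_5)=O(1)$, while $0<\theta_5\le\|s_4\|/\|y_4\|=O(t^{-4})$. So $x_6$ has the same limit as $x_5$. The direction of $s_5$ is that of $-F(x_5)$ and tends to that of $d_0$. Therefore $\alpha_6\to1/114$.

Put $\lambda=-\langle d_0,x_6\rangle/114$. Then $x_6/\lambda-z_0$ is orthogonal to $d_0$, and, uniformly on $\mathcal K$,

$$\lambda\to1+m\varepsilon,\qquad \Big(\frac{x_6}{\lambda},\alpha_6\Big)\to\Big(z_0+\frac{v}{1+m\varepsilon},\frac1{114}\Big).$$

For large $t$, six iterations followed by division by $\lambda$ thus map $\mathcal K$ into its relative interior, with $\lambda>1+\varepsilon/2$. For fixed $t$, these properties persist for γ near 1 by continuity and compactness.

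By homogeneity, $-\langle d_0,x_{6j}\rangle\ge114(1+\varepsilon/2)^j$ for all $j$. The positive multiples of the points $z_0+v$ with $\langle d_0,v\rangle=0$ and $\|v\|<r$ form the required open cone. □

**Problem 2** In $R^2$, for parameters $\eta\in(0,1)$, $c\in R$ and $t>0$, let

$$H=\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix},\qquad \nu=(-c\eta,1),\qquad \nu'=(1,-c\eta),$$

and let $F=\nabla f$ with

$$f(x)=\tfrac12\langle Hx,x\rangle+\tfrac t2\big(\langle-\nu,x\rangle_+^2+\langle-\nu',x\rangle_+^2\big).$$

**Theorem 4.2** *For every $\gamma\in(0,1)$, there are parameters in Problem 2 and an initial step size for which Algorithm 2.1, with $\vartheta_k$ in place of $\theta_k$, generates unbounded sequences from points arbitrarily near the solution.*

*Proof* Define $c^*$ by $2c^*=(1-\gamma^2)/\gamma^2-\gamma$. Let $(c,\alpha_0)$ range over the rectangle

$$|c-c^*|\le\gamma/4,\qquad 0\le\alpha_0\le t^{-1/2},$$

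and take $x_0=(1,(c+\gamma)\eta)$. We choose $\eta$ small and then $t$ large. All estimates are uniform on the rectangle.

The points $x_0$ and $x_1$ lie in the open cone $K=\{x:\langle\nu,x\rangle>0,\ \langle\nu',x\rangle>0\}$, on which $F(x)=Hx$. Hence

$$\alpha_1=\gamma\frac{\|Hx_0\|^2}{\langle Hx_0,H^2x_0\rangle}=\gamma+O(\eta^2).$$

We use this formula also for $\alpha_0=0$, so that all later quantities are continuous on the rectangle. In the limit $t\to\infty$,

$$s_1=(-\gamma,0)+O(\eta),\qquad\langle\nu,s_1\rangle=-\gamma(1+\gamma)\eta+O(\eta^2),\qquad\langle\nu,x_2\rangle=-\gamma^2\eta+O(\eta^2),$$

and $\langle\nu',x_2\rangle>0$. Thus $F(x_2)=t\langle\nu,x_2\rangle\nu+O(1)$, and in the same limit

$$x_3=x_2+M\nu,\qquad M=\frac{\gamma\|s_1\|^2}{|\langle\nu,s_1\rangle|}=\frac{\gamma^2+O(\eta)}{(1+\gamma)\eta}.$$

Write $x_3=\lambda(\xi\eta,1)$. For small $\eta$ and large $t$, we obtain $\lambda>1$ and

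$$\xi=\frac{1-\gamma^2}{\gamma^2}-c+O(\eta),\qquad\text{that is,}\qquad \xi-(c+\gamma)=-2(c-c^*)+O(\eta).$$

In particular $\xi>c$, so $x_3\in K$. It follows that $\langle s_2,y_2\rangle$ is of order $t$, and $0<\alpha_3=O(1/t)$.

The function $\xi-c-\gamma$ has opposite signs on the sides $c=c^*\pm\gamma/4$. The function $\alpha_3-\alpha_0$ has opposite signs on the other two sides. By the Poincaré-Miranda theorem, they have a common zero. There $\alpha_3=\alpha_0>0$, and $x_3$ is $\lambda x_0$ with its coordinates exchanged. Since $f$ is invariant under this exchange, $\|x_{3j}\|=\lambda^j\|x_0\|$. Scaling $x_0$ completes the proof. □

**Problem 3** This is a relaxed version of the four-point cycle in [11]. For $\gamma\in(0,1]$, define $\lambda>1$ by $\lambda-1/\lambda=\gamma^2$, and put

$$r=\frac{\gamma\lambda}{1+\lambda}=\frac{\lambda-1}{\gamma},\qquad b=\frac{1+r}{1-r},\qquad m=\frac{\gamma(1-r)}2 .$$

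Let $F:R\to R$ be odd and continuous, with slope 1 on $[0,1]$ and slope $m$ on $[1,\infty)$. Then $F(b)=\lambda$, and

$$1-\frac\gamma m=-b,\qquad -b+\gamma\lambda\,\frac{b+1}{\lambda+1}=-1 .$$

Hence Algorithm 2.1, started at $x_0=b$ with $\alpha_0=(b-1)/\lambda$, cycles through $b,1,-b,-1$. This has two consequences.

First, $|F(x)|\le|x|$ and $[x,y]\ge m(x-y)^2$, so (A3) holds with $a=1/m$. Here $a\gamma=2/(1-r)$ and $r<\gamma$. Thus (8) is asymptotically sharp as $\gamma\to0$.

Second, keep $F$ on $[1,b]$, join $(b,\lambda)$ linearly to $(2b,2b)$, and extend by oddness and the rule $F(2bx)=2bF(x)$. The new mapping is strongly monotone and Lipschitz, and it has cycles arbitrarily near its zero. Thus (11) cannot be dropped from Theorem 3.2, however small the fixed factor γ is.

## 5 Conclusions

A fixed relaxation of the short spectral step converges globally on consistent convex feasibility problems. It also converges locally on semismooth constrained equations with positive definite generalized Jacobians, under condition (12). This extends the Dai-Liao theorem to the nonsmooth constrained setting of [18] without a line search or a hyperplane projection. The corresponding statements are false for the unrelaxed short step and for every under-relaxed long step.

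Let $\gamma^*$ be the largest number such that the convergence assertion of Theorem 2.2 holds for all $\gamma\in(0,\gamma^*)$. We have shown that $(\sqrt{17}-1)/4\le\gamma^*<1$. Its exact value remains open.
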